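# An elementary proof of the Fisher kernel theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher kernel turns a generative probability model into a similarity measure for discriminative classifiers. The theorem of Jaakkola and Haussler says that this kernel is valid, that it does not depend on the parameterization, and that it yields a classifier asymptotically at least as good as the model's maximum a posteriori (MAP) labeling. We give a short, self-contained proof. As in their work, the model is regular and fixed, the label is a latent variable whose prior is parameterized separately, and the classifier has a bias term. The training examples are independent draws from an arbitrary distribution. Our classifier has coefficients 0 or 1, chosen by counting errors, and its analysis rests on expanding one square and one fourth power. We also show that a training rule has to be specified, since the guarantee can fail for logistic regression.

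## 1 Introduction

A generative model of labeled data gives a classifier through Bayes rule. It also gives a kernel, and Jaakkola and Haussler [6] assert that, asymptotically, nothing is lost by using the kernel instead. Their argument passes through a pair of perturbed models, a Taylor approximation, a prior built from the KL divergence, and the dual form of logistic regression. It concerns the rules that a kernel classifier can express, and does not treat the large sample limit. Tsuda and co-workers read the theorem as a statement about the best linear rule [11], observed that the posterior is affine in the Fisher score [9, 10], and proved consistency when the resulting posterior model contains the truth [9]. For arbitrary data, the simplest complete proofs we know combine this affine relation with a general learning theorem for halfspaces, obtained from VC theory or sample compression [4, 8].

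Here we keep the affine relation, which takes one line, and replace the learning theorem by a direct calculation. Its ideas have earlier sources: the perceptron mistake bound [7] in kernel form [1], the conversion of mistake bounds into error probabilities (see [3]), restriction to the examples that a reference rule labels correctly (see [4]), and selection from a finite list of rules built on a small subsample [5]. Our contribution is to arrange them into a proof that invokes no result of learning theory or convex geometry.

## 2 Kernel classifiers

Let $(X_1,S_1),(X_2,S_2),\dots$ be independent examples with labels $S_i=\pm1$, drawn from a distribution $Q$. A kernel is *valid* if it is symmetric and positive semi-definite. A kernel classifier with coefficients $\lambda_i\ge0$ predicts

$$\hat S=\operatorname{sign}\Big(\sum_i S_i\lambda_i\,\big(1+K(X_i,X)\big)\Big),\qquad \operatorname{sign}(0)=+1. \tag{1}$$

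The constant 1 supplies the bias term, as does the additive constant in Section 4 of [6].

Suppose that $K(X,X')=\psi_X^T\psi_{X'}$ for feature vectors $\psi_X\in\mathbb R^d$, and put $\phi_X=(1,\psi_X)$. Each $w\in\mathbb R^{d+1}$ defines a *linear rule* $\operatorname{sign}(w^T\phi_X)$. We write

$$R(w)=Q\big(\operatorname{sign}(w^T\phi_X)\ne S\big),\qquad R^*=\inf_w R(w). \tag{2}$$

The classifier (1) is the linear rule with weight vector $\sum_i\lambda_iS_i\phi_{X_i}$.

### 2.1 A training rule

Given $n$ examples, let $m=\lfloor\log_4 n\rfloor$. The *candidates* are the classifiers (1) with $\lambda_1,\dots,\lambda_m\in\{0,1\}$ and all other coefficients zero. There are at most $2^m\le\sqrt n$ of them. Choose the candidate with the fewest errors on the remaining $n-m$ examples, breaking ties in a fixed order, and call its weight vector $\hat v_n$.

This rule sees only labels and kernel values. It is not told the MAP labeling.

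## 3 The Fisher kernel and the MAP labeling

Fix a model $P(X|\theta)$ and a value of $\theta$ in an open subset of $\mathbb R^d$. The Fisher score, information matrix and kernel are

$$U_X=\nabla_\theta\log P(X|\theta),\qquad I=E_\theta\{U_XU_X^T\},\qquad K(X,X')=U_X^TI^{-1}U_{X'}. \tag{3}$$

We call the model *regular* at $\theta$ if the score exists for every example and $I$ is finite and positive definite. The expectation in (3) is under the model, which need have no relation to $Q$. We take $\psi_X=I^{-1/2}U_X$, so the linear rules are exactly the signs of affine functions of $U_X$.

As in Appendix A of [6], the model *contains the label as a latent variable* if it is a mixture over the label in which the prior and the class conditionals have separate parameters. That is, $\theta=(\alpha,\eta)$ and

$$P(X|\theta)=\pi(\alpha)\,P_+(X|\eta)+\big(1-\pi(\alpha)\big)\,P_-(X|\eta), \tag{4}$$

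where the prior $\pi$ of the label $+1$ is differentiable. The MAP labeling is $\operatorname{sign}\Delta(X)$, where $\Delta(X)=P(S=1|X,\theta)-P(S=-1|X,\theta)$. Let $R_{\rm MAP}$ be its error probability under $Q$.

Write $\pi'=\partial\pi/\partial\alpha_1$. The first coordinate of the score is $U_{X,1}=\pi'(P_+-P_-)/P$, and $\pi'\neq0$ because $I_{11}>0$. This gives the affine relation mentioned in the introduction:

$$\Delta(X)=\frac{\pi P_+-(1-\pi)P_-}{\pi P_++(1-\pi)P_-}=(2\pi-1)+\frac{2\pi(1-\pi)}{\pi'}\,U_{X,1}. \tag{5}$$

We can now state the theorem of [6], with the training rule and the limit made explicit.

**Theorem 1** *Let the model be regular at a fixed $\theta$, and let $K$ be its Fisher kernel.*

*a) $K$ is a valid kernel.*

*b) $K$ is unchanged by any invertible differentiable change of parameters under which the model remains regular.*

*c) Suppose that the model contains the label as a latent variable. Then for every $Q$, the kernel classifier (1), trained as in Section 2.1, satisfies*

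$$\lim_{n\to\infty}R(\hat v_n)=R^*\le R_{\rm MAP}\qquad\text{with probability one.} \tag{6}$$

For a), $K$ is symmetric and $\sum_{i,j}c_ic_jK(X_i,X_j)=\|\sum_ic_i\psi_{X_i}\|^2\ge0$.

For b), let $J$ be the Jacobian of the old parameters with respect to the new ones. The score becomes $J^TU_X$ and the information becomes $J^TIJ$. Regularity makes the square matrix $J$ invertible, so $J(J^TIJ)^{-1}J^T=I^{-1}$ and the kernel is the same. In particular, (4) need only hold in some regular parameterization.

For c), equation (5) shows that the MAP labeling is itself a linear rule, so $R^*\le R_{\rm MAP}$.¹ The limit in (6) is proved in Appendix A.

¹ The tie convention does not affect this inequality. The MAP rule that sends ties to $-1$ is the pointwise limit of the linear rules $\operatorname{sign}(\Delta-\epsilon)$ as $\epsilon\downarrow0$, so its error is also at least $R^*$. Breaking ties by a coin toss averages the two errors.

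## 4 Two examples

The following examples explain the form of part c) and are not used in its proof. In both, $X\in\{1,2,3\}$, the prior $\pi$ is the only parameter, and $Q$ is the model itself. By (5), $U_X$ is a positive multiple of $P(S=1|X)-\pi$.

*The bias term is needed.* Give the three points probabilities $\frac12,\frac14,\frac14$ and posteriors $P(S=1|X)=\frac15,\frac25,\frac35$. Then $\pi=\frac7{20}$, so $U_2$ and $U_3$ are both positive. Without the constant in (1), every discriminant is a multiple of $U_X$ and labels the points 2 and 3 alike. Its error is therefore at least $R_{\rm MAP}+\frac1{20}$.

*The training rule matters.* Take joint probabilities proportional to the following entries, which sum to 153.

| | $X=1$ | $X=2$ | $X=3$ |
|---|---|---|---|
| $S=+1$ | 2 | 16 | 0 |
| $S=-1$ | 3 | 64 | 68 |

The posteriors are $\frac25,\frac15,0$, so $R_{\rm MAP}=18/153$ and $U_X$ is a nonconstant affine function of $X$. Logistic regression with the kernel $1+K$ thus fits log odds of the form $a+bX$.

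Consider the odds $2,\frac15,\frac1{50}$, which have this form. The actual minus fitted entries in the row $S=+1$ are $-\frac43,\frac83,-\frac43$. This vector is orthogonal to $(1,1,1)$ and $(1,2,3)$, so these odds maximize the strictly concave expected log-likelihood.

With any fixed Gaussian prior, the penalized log-likelihood divided by $n$ is concave and almost surely converges to the expected log-likelihood, uniformly on compact sets. Its maximizers therefore converge to the point just found. The fitted rule eventually labels $X=1$ positive, and its error is $19/153>R_{\rm MAP}$.

Logistic regression with the Fisher kernel can thus express the MAP labeling, as argued in [6], but likelihood training need not find a rule as good. This is an instance of the known gap between convex losses and classification error [2].

## 5 Discussion

The proof covers misspecified models and needs no density, margin or moment assumption on $Q$. By (6), the trained classifier is in the limit strictly better than the MAP labeling whenever some linear rule is.

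Parts a) and b) and the identity (5) are standard. The simplification lies in the passage from (5) to a trained kernel classifier. The VC route needs the dimension of halfspaces, Sauer's lemma, symmetrization, an exponential tail bound, and a representer argument to reach the form (1). The compression route needs a nearest point in a convex hull, Carathéodory's theorem, and an exponential tail bound applied across subsamples [8, Chapter 30]. Appendix A replaces these by the two expansions (7) and (9), and its classifiers have the form (1) from the start. The longer routes also give distribution-free convergence rates. Theorem 1 asserts no rate, and our training rule is chosen for ease of proof rather than for practical use.

## A The limiting error of the kernel classifier

Put $Z=S\phi_X$ and $Z_i=S_i\phi_{X_i}$. These vectors have length at least 1, because the first coordinate of $\phi_X$ is 1. The weight vectors of the candidates are the subset sums of $Z_1,\dots,Z_m$. Let $M_m$ be the least error probability among them. As $m$ grows, $M_m$ decreases to a limit $M\ge R^*$. We show that almost surely $M=R^*$ and $R(\hat v_n)\to M$.

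### A.1 Some candidate is nearly optimal

Fix $u\in\mathbb R^{d+1}$, and call $Z$ *good* if $u^TZ\ge\|Z\|^2$. Starting from $v_0=0$, define candidates $v_i=v_{i-1}+\lambda_iZ_i$ for $i\le m$. Here $\lambda_i=1$ if $Z_i$ is good and $v_{i-1}^TZ_i\le0$, and $\lambda_i=0$ otherwise. Whenever $\lambda_i=1$,

$$\|u-v_i\|^2-\|u-v_{i-1}\|^2=\|Z_i\|^2-2u^TZ_i+2v_{i-1}^TZ_i\le-\|Z_i\|^2\le-1. \tag{7}$$

Hence $\sum_i\lambda_i\le\|u\|^2$.

Since $v_{i-1}$ is independent of example $i$, it mislabels that example with probability $E\,R(v_{i-1})\ge E\,M$. When it does, $v_{i-1}^TZ_i\le0$, so either $Z_i$ is not good or $\lambda_i=1$. Averaging over $i=1,\dots,m$ gives

$$E\,M\le Q\big(u^TZ<\|Z\|^2\big)+\frac{\|u\|^2}{m}. \tag{8}$$

Letting $m\to\infty$ removes the last term.

Now take any $w$, and set $u=r^2w+r(1,0,\dots,0)$. As $r\to\infty$, the quantity $u^TZ=S(r^2w^T\phi_X+r)$ tends to $+\infty$ if $\operatorname{sign}(w^T\phi_X)=S$ and to $-\infty$ otherwise. This includes the case $w^T\phi_X=0$. By bounded convergence, the probability in (8) tends to $R(w)$. Thus $E\,M\le R(w)$ for every $w$, so $E\,M\le R^*$. Since $M\ge R^*$, we have $M=R^*$ almost surely.

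### A.2 The selected candidate is nearly optimal

Let $N=n-m$, so that $N\ge n/2$. Let $D_n$ be the largest absolute difference, over the candidates, between the error probability and the error frequency on the last $N$ examples. The training rule minimizes that frequency, so

$$M_m\le R(\hat v_n)\le M_m+2D_n.$$

Condition on the first $m$ examples. For each candidate, the difference is then an average of $N$ independent variables with mean zero and values in $[-1,1]$. In the fourth power of their sum, a term has mean zero if some index occurs exactly once. At most $3N^2$ terms remain, each at most 1. Summing over the candidates and removing the conditioning, we get

$$E\,D_n^4\le 2^m\cdot\frac{3}{N^2}\le 12\,n^{-3/2}. \tag{9}$$

So $\sum_nD_n^4$ has finite mean, and $D_n\to0$ almost surely. Since $m\to\infty$ with $n$, it follows that $R(\hat v_n)\to M=R^*$ almost surely. This completes the proof of Theorem 1. ∎
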